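# Exact Evaluation of Transduced Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A transduced language model (TLM) is the distribution obtained by passing samples from a source language model through a functional finite-state transducer. Stochastic estimators of its prefix probabilities are validated on finite-state sources, where path sums supply exact values. These sums need an unambiguous transducer, which the definition of a TLM does not require, and the standard remedies take time exponential in the number $n$ of transducer states. We show that the cost of exact evaluation is instead quasi-polynomial. A deterministic algorithm computes prefix probabilities and optimal twists in time $n^{O(\log n)}$ times a polynomial in the source size and target length. The entire TLM is also a weighted automaton of quasi-polynomial size, provided weights may be negative. Both results rest on a communication protocol that turns $n$ overlapping factorizations of a group-valued matrix into $n^{O(\log n)}$ disjoint ones. The exponent has the right order. The automaton can need $n^{\Omega(\log n)}$ states, and under the exponential time hypothesis no $n^{o(\log n)}$-time algorithm can even compare the probabilities of two first symbols under a unigram source.

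## 1 Introduction

Snæbjarnarson et al. (2026a) change the units of a language model by composing it with a transducer that encodes a function $f$. The prefix probability of a target string is the source mass of its *precover*, the set of strings whose image begins with that target. Snæbjarnarson et al. (2026b) estimate this mass without bias by sampling source prefixes. They measure the estimator's error on a bigram source, obtaining exact values from path sums in the composed automaton.

Their Appendix D notes that this calculation is valid because their transducer has at most one accepting path per source string. A TLM in general has no such property. Consider the union of three copying transducers, restricted respectively to strings containing `a`, strings containing `b`, and the empty string. It encodes the identity on $\{\texttt a,\texttt b\}^*$, but a path sum counts `ab` twice and `aa` once. The same happens whenever overlapping rules agree on an output.

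This leaves a basic question. How hard is it to evaluate a TLM exactly when its source is finite-state? Disambiguation and determinization both give algorithms exponential in $n$. This may look unavoidable, since counting the strings accepted by a nondeterministic automaton is #P-hard. A TLM, however, has extra structure: its transducer assigns an output to *every* source string. We show that this totality lowers the complexity to quasi-polynomial, and no further.

We first show that every precover has a small weighted automaton, which can be constructed in time polynomial in its own size (Theorem 3.2). This gives exact prefix probabilities and optimal twists, with a factor $n^{O(\log n)}$ in the running time where earlier methods have $2^{O(n)}$ (Theorem 3.3). We then compile the TLM into one weighted automaton that serves all targets (Theorem 3.4).

Two lower bounds match these results. The bound on states is unconditional and adapts an example of Razborov (1990) (Proposition 4.2). The bound on time holds for all algorithms under the exponential time hypothesis (Theorem 4.3). As a special case, we determine the complexity of counting the words of a regular language from nondeterministic automata for the language and its complement (Corollary 4.4).

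## 2 Background

We use the terminology of Snæbjarnarson et al. (2026b) for TLMs. App. A lists the recurring symbols.

### 2.1 Weighted Automata

A **weighted automaton** with $d$ states consists of vectors $\lambda,\gamma\in\mathbb Q^d$ and a matrix $A_a\in\mathbb Q^{d\times d}$ for each symbol $a$. It computes $F(x)=\lambda^\top A_x\gamma$, where $A_x=A_{x_1}\cdots A_{x_{|x|}}$. Weights may be negative. The **rank** of a function $F$ on strings is the rank of its Hankel matrix $(F(uv))_{u,v}$. We use three published results.

**(F1) Size.** The least number of states of a weighted automaton for $F$ is $\operatorname{rank}(F)$ (Carlyle & Paz, 1971; Fliess, 1974).

**(F2) Zero testing.** Given automata with $d$ and $d'$ states, their difference and pointwise product have automata with $d+d'$ and $dd'$ states. Given a $d$-state automaton, one can in polynomial time either verify that it computes zero or find a string of length less than $d$ with nonzero value (Schützenberger, 1961; Tzeng, 1992).

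**(F3) Exact learning.** Let $F$ have rank $\rho$. Suppose we can query values of $F$, and can propose an automaton and receive a string on which it is wrong, if there is one. Then a deterministic algorithm finds a $\rho$-state automaton for $F$ (Beimel et al., 2000). It makes at most $\rho+1$ proposals, each with at most $\rho$ states. If counterexamples have length at most $m$, it queries strings of length $O(m+\rho)$. Its weights solve linear systems in the queried values, so its time is polynomial in $\rho$, $m$, the alphabet size, and the bit length of those values.

### 2.2 Transduced Language Models

Let $\mathcal X$ and $\mathcal Y$ be finite source and target alphabets. A **finite-state source** is a $K$-state weighted automaton $p(x)=\mu^\top P_x\nu$ with nonnegative weights. With $P=\sum_aP_a$, we require $\mu^\top\mathbf 1=1$, $P\mathbf 1+\nu=\mathbf 1$, and that every state can reach a state with positive stopping probability. Thus $P$ has spectral radius below one and $p$ is a distribution on $\mathcal X^*$. Bigram models and hidden Markov models are examples.

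A **transducer** has a set $Q$ of $n$ states, some initial and some final. Each arc scans at most one source symbol and emits at most one target symbol. It **encodes** $f\colon\mathcal X^*\to\mathcal Y^*$ if every $x$ is scanned by some accepting path (**totality**) and every such path emits $f(x)$ (**functionality**). It is **unambiguous** if that path is unique. We assume throughout that the given transducer encodes $f$, and we delete states that lie on no accepting path.

Write $\preceq$ for the prefix order and let $X\sim p$. The TLM is the law $p_{\mathcal Y}$ of $f(X)$. The **prefix probability** of a target $y$ and its **optimal twist**, at a source prefix $u$ of positive probability, are

$$
Z(y)=\Pr[y\preceq f(X)],\qquad \psi^*(u)=\Pr[y\preceq f(X)\mid u\preceq X].
$$

The function $Z$ determines the TLM, since $p_{\mathcal Y}(y)=Z(y)-\sum_{b\in\mathcal Y}Z(yb)$. We write $T=|y|$, and $L$ for the bit length of an algorithm's entire input.

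## 3 Exact Evaluation without Disambiguation

We seek an algorithm that

1. is exact, even when the quotient–remainder decomposition of the precover is infinite;
2. has cost polynomial in the source size and target length; and
3. depends on $n$ as weakly as possible.

Each method in Tab. 1 builds an automaton that gives weight one to the precover and zero to all other strings. Its product with the source then gives $Z(y)$. We reduce the size of this automaton by allowing paths to cancel.

**Table 1: Exact methods and their size guarantees.**

| Method | Transducer | States for the precover |
|---|---|---|
| Direct path sums | unambiguous | $n(T+1)$ |
| Determinize the precover | any | $(T+2)^n$ |
| Disambiguate the transducer | any | $2^{O(n)}(T+1)$ |
| Signed weights (Theorem 3.2) | any | $n^{O(\log n)}(T+1)$ |

### 3.1 From Overlapping to Disjoint Factorizations

For a state $q$, let $U_q$ contain the strings scanned by paths from an initial state to $q$. Let $V_q$ contain those scanned by paths from $q$ to a final state. All paths to $q$ that scan $u$ emit the same string $\alpha_q(u)$, since they can be completed by a common path to a final state. Define $\beta_q(v)$ for $v\in V_q$ in the same way. Then

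$$
f(uv)=\alpha_q(u)\,\beta_q(v)\qquad\text{for }(u,v)\in U_q\times V_q. \tag{1}
$$

By totality, these $n$ **rectangles** cover $\mathcal X^*\times\mathcal X^*$. Ambiguity makes them overlap.

We regard target strings as elements of the free group on $\mathcal Y$. Call $q$ and $s$ **linked** if their rectangles intersect. On the intersection, Eq. (1) gives

$$
c(q,s):=\alpha_q(u)^{-1}\alpha_s(u)=\beta_q(v)\beta_s(v)^{-1}. \tag{2}
$$

One expression depends only on $u$ and the other only on $v$, so this **offset** is a constant. These definitions make sense in any group. The next lemma uses offsets to remove the overlaps. Set

$$
R(n)=2n^2(4n^3)^{\lfloor\log_{8/7}n\rfloor}=n^{O(\log n)}.
$$

**Lemma 3.1 (Disjoint factorization).** *Let $G$ be a group and $F\colon U\times V\to G$. Suppose $n$ rectangles $U_q\times V_q$ cover $U\times V$, and $F(u,v)=\alpha_q(u)\beta_q(v)$ on rectangle $q$. Then $U\times V$ has a partition into at most $R(n)$ rectangles $U_\tau\times V_\tau$, with $G$-valued maps $\alpha_\tau,\beta_\tau$, such that for every $(u,v)\in U_\tau\times V_\tau$:*

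*(I) $F(u,v)=\alpha_\tau(u)\beta_\tau(v)$;*

*(II) if $(u,v)$ lies in the original rectangle $U_w\times V_w$, then $\alpha_\tau(u)^{-1}\alpha_w(u)$ is a product of two offsets.*

*Proof.* See App. B.1.

The proof is a protocol between players who hold $u$ and $v$. They eliminate candidates for a rectangle containing $(u,v)$ until neither can remove an eighth of those left. They need not identify such a rectangle. Each remaining candidate suggests a way to join the players' factors, and we show that a majority suggest the correct one.

### 3.2 A Weighted Automaton for the Precover

The indicator of the precover is $\varphi_y\circ f$, where $\varphi_y(z)=\mathbb 1\{y\preceq z\}$ has an automaton with $T+1$ states. We treat an arbitrary weighted automaton in place of $\varphi_y$.

**Theorem 3.2 (Pulling back a weighted automaton).** *Let $f$ be encoded by an $n$-state transducer, and let $\varphi\colon\mathcal Y^*\to\mathbb Q$ be given by a $d$-state weighted automaton. Then*

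*(I) $\operatorname{rank}(\varphi\circ f)\le d\,R(n)$;*

*(II) a minimal weighted automaton for $\varphi\circ f$ can be constructed deterministically in time polynomial in $L$ and $\operatorname{rank}(\varphi\circ f)$.*

*Proof.* See App. B.2.

The construction does not run the protocol. It uses the overcounted path sum as a test. There are small automata for a path count $N(x)\ge1$ and for $W(x)=N(x)\,\varphi(f(x))$. A proposed automaton $H$ is therefore correct exactly when $NH-W$ is zero.

```
def pullback(f, φ):
    build automata for N and W
    run the learner of (F3):
        on a value query x:  answer φ(f(x))
        on a proposal H:     if N·H − W is zero, return H
                             else answer an x with N(x)·H(x) ≠ W(x)
```

The running time depends on the actual rank. In particular, it is polynomial whenever $f$ has some small unambiguous transducer, even if that transducer is unknown.

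### 3.3 Prefix Probabilities and Optimal Twists

Summing the automaton against the source takes one linear solve. Negative weights could make the matrix series diverge, but minimality prevents this.

**Theorem 3.3 (Exact evaluation).** *Given a finite-state source, an $n$-state transducer encoding $f$, and a weighted automaton computing a bounded function $\varphi$, the rational number $\mathbb E[\varphi(f(X))]$ can be computed deterministically in time $\operatorname{poly}(L)\,n^{O(\log n)}$. The same holds for $Z(y)$ given $y$, and for $\psi^*(u)$ given $y$ and $u$.*

*Proof.* See App. B.3.

**The role of totality.** If the transducer may reject strings, its accepted mass is the probability of an arbitrary nondeterministic automaton's language. This is #P-hard, since such an automaton can guess and check a term of a DNF formula. The rank can also reach $2^n-1$ (Leung, 2005).

It is enough, however, for $f$ to be defined on the support of the source. In that case, let the source emit its sequence of arcs in place of its symbols. The sequences of positive probability are recognized by a complete deterministic automaton with $K+2$ states. Run the transducer on their labels, and map all other sequences to $\varepsilon$. This gives the same TLM with a total transducer of at most $(K+2)(n+1)$ states, so evaluation remains quasi-polynomial.

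### 3.4 One Automaton for All Targets

Theorem 3.3 builds an automaton over source strings for each target. An autoregressive interface is better served by a single automaton over target strings.

**Theorem 3.4 (Compiling a TLM).** *For a $K$-state source and an $n$-state transducer encoding $f$,*

*(I) $\operatorname{rank}(Z)\le\operatorname{rank}(p_{\mathcal Y})\le K\,|\mathcal X|\,n^{O(\log n)}$;*

*(II) a randomized algorithm runs in time $\operatorname{poly}(L,\log(1/\delta))\,n^{O(\log n)}$ and, with probability at least $1-\delta$, returns a weighted automaton that computes $Z(y)$ exactly for every $y$.*

*Proof.* See App. B.4.

After compilation, each new target symbol costs one vector–matrix product. By (F2), we can also test whether two such TLMs are the same distribution.

### 3.5 Relation to Prior Work

Functional transducers can be disambiguated by a subset construction (Sakarovitch, 2009), and Cari et al. (2026) give a recent general framework for disambiguating automata. We know of no earlier subexponential bound for exact evaluation under totality. Determinization cannot provide one, because a language can need exponentially many deterministic states even when both it and its complement have small nondeterministic automata (Jirásková & Pighizzini, 2011). Kiefer & Widdershoven (2021) introduce signed automata with values in $\{0,1\}$ as a substitute for unambiguous automata in probability computations. Their conversion from general nondeterministic automata is necessarily exponential.

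Lemma 3.1 extends the theorem of Aho et al. (1983), which treats rectangles on which $F$ is constant, and follows its strategy of eliminating candidates. Combined with (F1), their theorem already bounds the rank of a precover by $(nT)^{O(\log(nT))}$. That bound is superpolynomial in the target length and supplies no efficient construction. The majority argument over a group is what makes our bound linear in $T$. Our offsets are the usual delays between transducer paths (Béal et al., 2003), and our learner is that of Beimel et al. (2000).

Göös et al. (2022) use Razborov's (1990) sparse-disjointness example to show that a language with small nondeterministic automata for itself and its complement can have rank $n^{\Omega(\log n)}$. Proposition 4.2 transfers that example to TLMs. A size bound does not by itself limit algorithms, and Theorem 4.3 obtains such a limit by chaining copies of the example with alternating signs. Göös et al. also ask whether communication upper bounds can be turned into upper bounds for automata. Theorems 3.2 and 3.4 do so for weighted automata. We make no claim about unambiguous ones.

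## 4 Lower Bounds

Throughout this section, the source is the unigram model that chooses `0`, `1`, or stopping with probability $1/3$ each. Thus $p(x)=3^{-|x|-1}$.

Both bounds use one family of languages. Let $C_1,\dots,C_\ell$ be clauses with at most three literals over $k^2$ variables. View an assignment $x\in\{0,1\}^{k^2}$ as $k$ blocks $x_1,\dots,x_k$ of $k$ bits each. A binary string is **valid** if it has the form

$$
e^1x^1e^2x^2\cdots e^\ell x^\ell,\qquad e^j\in\{0,1\}^k,\quad x^j\in\{0,1\}^{k^2},
$$

and satisfies three conditions:

- (a) $e^\ell=0^k$;
- (b) $x^j$ satisfies $C_j$ for each $j$;
- (c) $x^j_i\ne x^{j+1}_i$ whenever $j<\ell$ and the **flag** $e^j_i$ equals $1$.

**Lemma 4.1 (Small automata on both sides).** *The valid strings and their complement each have a nondeterministic automaton with $\operatorname{poly}(\ell)\,2^{O(k)}$ states, constructible in time $\operatorname{poly}(\ell)\,2^{O(k)}$.*

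*Proof.* See App. C.1.

### 4.1 The Number of States

**Proposition 4.2 (Size lower bound).** *For each $k\ge1$, some transducer with $2^{O(k)}$ states encodes a function $f\colon\{0,1\}^*\to\{0,1,+\}^*$ for which $\operatorname{rank}(Z)\ge2^{k^2}$. Hence the factor $n^{O(\log n)}$ in Theorem 3.4(I) cannot be replaced by $n^{o(\log n)}$.*

*Proof.* See App. C.2.

### 4.2 The Running Time

The **exponential time hypothesis** (ETH) of Impagliazzo & Paturi (2001) implies that 3-SAT on $m$ variables has no deterministic $2^{o(m)}$-time algorithm. A small automaton cannot check that two assignments are equal. It can check that flagged blocks differ, and inclusion–exclusion over the flags recovers equality.

**Theorem 4.3 (Time lower bound).** *Under ETH, no deterministic algorithm decides in time $n^{o(\log n)}$ whether $Z(+)>Z(-)$, given an $n$-state transducer encoding a function $f\colon\{0,1\}^*\to\{+,-\}^*$. In particular, none computes the probability of a one-symbol target prefix in that time.*

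*Proof.* See App. C.3.

On these instances each precover consists of strings of a single length, so the method of Arenas et al. (2021) approximates both probabilities to small relative error in randomized polynomial time. The difficulty therefore lies in exactness.

**Corollary 4.4 (Counting words).** *Given $n$-state nondeterministic automata for a binary language and its complement, the number of its words of length $m$ can be computed in time $\operatorname{poly}(m)\,n^{O(\log n)}$. Under ETH, it cannot be computed in time $\operatorname{poly}(m)\,n^{o(\log n)}$.*

*Proof.* See App. C.3.

## 5 Conclusion

Exact ground truth for a finite-state source does not require disambiguating the transducer. Totality gives an algorithm whose dependence on the transducer is $n^{O(\log n)}$, and under ETH this is optimal up to the constant in the exponent. We have not optimized that constant, which is about $16$ in $R(n)$ with logarithms to base two, and we report no experiments. The results do not apply to neural sources. We also leave open whether the compilation in Theorem 3.4 can be derandomized, and whether its size bound can be met with nonnegative weights.

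## A Notation Glossary

| Notation | Meaning |
|---|---|
| $n$, $K$ | Numbers of transducer states and source states |
| $T$, $L$ | Target length and total input length |
| $p$; $\mu,P_a,\nu$ | Source model and its weights |
| $p_{\mathcal Y}$, $Z$, $\psi^*$ | TLM, its prefix probability, and the optimal twist |
| $U_q\times V_q$; $\alpha_q,\beta_q$ | Rectangle of state $q$ and its output factors |
| $U_\tau\times V_\tau$; $\alpha_\tau,\beta_\tau$ | Part $\tau$ of the partition in Lemma 3.1 and its factors |
| $c(q,s)$ | Offset between linked states |
| $R(n)$ | Bound on the number of parts |

## B Proofs for Exact Evaluation

### B.1 Proof of Lemma 3.1

Let $Q$ index the $n$ rectangles, and define

$$
\begin{aligned}
S_u&=\{q:u\in U_q\}, & \operatorname{Row}(q)&=\{s:U_s\cap U_q\ne\emptyset\},\\
S'_v&=\{q:v\in V_q\}, & \operatorname{Col}(q)&=\{s:V_s\cap V_q\ne\emptyset\}.
\end{aligned}
$$

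Thus $s$ is linked to $q$ exactly when $s\in\operatorname{Row}(q)\cap\operatorname{Col}(q)$. In that case Eq. (2) gives $c(s,q)=c(q,s)^{-1}$. The covering hypothesis says that $S_u\cap S'_v\ne\emptyset$ for all $u,v$.

**Test sets.** For $q,r\in S_u$, let $E_u(q,r)$ contain each $s\in\operatorname{Row}(q)\cap\operatorname{Row}(r)$ that either fails to be linked to at least one of $q,r$, or satisfies

$$
c(q,s)c(s,r)=\alpha_q(u)^{-1}\alpha_r(u). \tag{3}
$$

For $q,r\in S'_v$, let $E'_v(q,r)$ contain each $s\in\operatorname{Col}(q)\cap\operatorname{Col}(r)$ that either fails to be linked to at least one of $q,r$, or satisfies

$$
c(q,s)c(s,r)=\beta_q(v)\beta_r(v)^{-1}. \tag{4}
$$

Every $s\in S_u$ lies in $\operatorname{Row}(q)\cap\operatorname{Row}(r)$. If it is linked to both, Eq. (2) evaluated at $u$ gives Eq. (3). Hence $S_u\subseteq E_u(q,r)$, and likewise $S'_v\subseteq E'_v(q,r)$.

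For fixed $(q,r)$, the product $c(q,s)c(s,r)$ takes at most $n$ values as $s$ varies. The set $E_u(q,r)$ depends on $u$ only through which of these values, if any, equals the right side of Eq. (3). It is therefore one of at most $n+1$ sets. The same holds for $E'_v(q,r)$.

**The protocol.** Alice holds $u$ and Bob holds $v$. They maintain a candidate set $\Lambda$, initially $Q$. A set is **large** if it contains more than $7/8$ of the current $\Lambda$. All choices follow a fixed order.

If one of Alice's test sets is not large, she announces it and $\Lambda$ is intersected with it. Otherwise Bob does the same, if he can. They repeat this until all test sets of both players are large. The candidate set always contains $S_u\cap S'_v$, so there are at most $J=\lfloor\log_{8/7}n\rfloor$ announcements.

Fix any $w\in S_u\cap S'_v$. At termination, $E_u(w,w)=\operatorname{Row}(w)$ and $E'_v(w,w)=\operatorname{Col}(w)$ are large. Alice now announces the first $q\in S_u$ for which $\operatorname{Col}(q)$ is large. Bob announces the first $r\in S'_v$ for which $\operatorname{Row}(r)$ is large. Both exist because $w$ qualifies, and neither choice requires knowing $w$.

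**The majority.** The four sets

$$
E_u(q,w),\qquad E'_v(w,r),\qquad \operatorname{Col}(q),\qquad \operatorname{Row}(r)
$$

are large, so more than half of $\Lambda$ lies in all four. Any such $s$ belongs to $\operatorname{Row}(q)$, $\operatorname{Row}(w)$, $\operatorname{Row}(r)$ and to the three corresponding column sets. It is therefore linked to $q$, $w$, and $r$. Eqs. (3) and (4) give

$$
\alpha_w(u)=\alpha_q(u)\,c(q,s)c(s,w),\qquad
\beta_w(v)=c(w,s)c(s,r)\,\beta_r(v). \tag{5}
$$

Multiplying these identities gives

$$
F(u,v)=\alpha_q(u)\,c(q,s)c(s,r)\,\beta_r(v).
$$

Consequently $c(q,s)c(s,r)$ is defined and equals $g:=\alpha_q(u)^{-1}F(u,v)\beta_r(v)^{-1}$ for more than half of the $s\in\Lambda$. A strict majority value is unique, so $g$ is determined by $(\Lambda,q,r)$, and hence by the transcript.

**The partition.** Each action depends only on the acting player's input and the earlier announcements. The inputs with a given transcript $\tau$ therefore form a rectangle, and these rectangles partition $U\times V$. Set $\alpha_\tau=\alpha_q$ and $\beta_\tau=g\beta_r$. This proves (I). Since $w$ was arbitrary, the first identity in Eq. (5) proves (II).

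Each announced test set, together with its speaker, has at most $2n^2(n+1)\le4n^3$ possibilities. Including the final pair $(q,r)$, the number of transcripts is at most $n^2\sum_{j=0}^J(4n^3)^j\le R(n)$. ∎

### B.2 Proof of Theorem 3.2

Write $\varphi(y)=\lambda^\top A_y\gamma$.

**(I)** Apply Lemma 3.1 to Eq. (1), with $G$ the free group on $\mathcal Y$. The resulting factors may contain inverse letters, while the matrices $A_b$ may be singular. We therefore perturb the matrices.

For $\theta\in\mathbb Q$, put $A^\theta_b=A_b+\theta I$ and $\varphi_\theta(y)=\lambda^\top A^\theta_y\gamma$. For all but finitely many $\theta$, every $A^\theta_b$ is invertible, so $b\mapsto A^\theta_b$ extends to a homomorphism $g\mapsto A^\theta_g$ on $G$. For such $\theta$,

$$
\varphi_\theta(f(uv))=\sum_\tau
\Bigl(\mathbb 1\{u\in U_\tau\}\,\lambda^\top A^\theta_{\alpha_\tau(u)}\Bigr)
\Bigl(\mathbb 1\{v\in V_\tau\}\,A^\theta_{\beta_\tau(v)}\gamma\Bigr).
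$$

Each summand has rank at most $d$, so every minor of order $dR(n)+1$ of this matrix vanishes. Each such minor is a polynomial in $\theta$, because $f(uv)$ contains no inverse letters. It has infinitely many roots, so it also vanishes at $\theta=0$.

**(II)** Write $q\xrightarrow{a}s$ if some path from $q$ to $s$ scans exactly the symbol $a$. All such paths emit the same string $z(q,a,s)$, since they extend to accepting paths in a common way. A shortest one has fewer than $2n$ arcs and can be found by graph search. The strings $\alpha_q(\varepsilon)$ and $\beta_q(\varepsilon)$, where defined, are found similarly and have length less than $n$.

A **trace** of $x=x_1\cdots x_m$ is a sequence

$$
q_0\xrightarrow{x_1}q_1\xrightarrow{x_2}\cdots\xrightarrow{x_m}q_m,
\qquad \varepsilon\in U_{q_0},\quad\varepsilon\in V_{q_m}.
$$

The number $N(x)$ of traces is computed by an $n$-state weighted automaton, and totality gives $N(x)\ge1$. Every trace expands to an accepting path, so

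$$
\alpha_{q_0}(\varepsilon)\,z(q_0,x_1,q_1)\cdots z(q_{m-1},x_m,q_m)\,\beta_{q_m}(\varepsilon)=f(x). \tag{6}
$$

Define an $nd$-state automaton $W$ in blocks indexed by $Q$. Its initial blocks are $\lambda^\top A_{\alpha_q(\varepsilon)}$, its transition blocks are $A_{z(q,a,s)}$, and its final blocks are $A_{\beta_q(\varepsilon)}\gamma$. Undefined blocks are zero. Eq. (6) gives $W(x)=N(x)\varphi(f(x))$.

Run (F3) on $\varphi\circ f$, and let $\rho$ be its rank. To answer a value query, find one trace and apply Eq. (6). The answer has bit length polynomial in $L$ and $|x|$. For a proposal $H$, positivity of $N$ gives

$$
H(x)\ne\varphi(f(x))\iff N(x)H(x)-W(x)\ne0.
$$

By (F2), we can either confirm $H$ or find a counterexample of length less than $n(\rho+d)$ in polynomial time. The total time is therefore polynomial in $L$ and $\rho$. ∎

### B.3 Proof of Theorem 3.3

Use Theorem 3.2 to construct a minimal automaton $F(x)=\iota^\top B_x\eta$ for $F=\varphi\circ f$. Let $\rho$ be its number of states. If $\rho=0$, the answer is zero.

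Otherwise, choose strings $u_1,\dots,u_\rho$ and $v_1,\dots,v_\rho$ such that $(F(u_iv_j))_{i,j}$ is invertible. This matrix equals $\Phi\Psi$, where $\Phi$ has rows $\iota^\top B_{u_i}$ and $\Psi$ has columns $B_{v_j}\eta$. Both are square and hence invertible, so

$$
B_x=\Phi^{-1}\bigl(F(u_ixv_j)\bigr)_{i,j}\Psi^{-1}.
$$

Since $F$ is bounded, the entries of $B_x$ are bounded uniformly in $x$.

Put $S=\sum_aP_a\otimes B_a$. The entries of $S^m=\sum_{|x|=m}P_x\otimes B_x$ are bounded in absolute value by a constant times the largest entry of $P^m$. They decay geometrically, so $\sum_mS^m=(I-S)^{-1}$. Thus

$$
\sum_{v\in\mathcal X^*}p(uv)F(uv)
=\bigl(\mu^\top P_u\otimes\iota^\top B_u\bigr)(I-S)^{-1}(\nu\otimes\eta). \tag{7}
$$

Evaluating Eq. (7) requires a rational linear system of dimension $K\rho\le KdR(n)$. Taking $u=\varepsilon$ gives $\mathbb E[\varphi(f(X))]$, which is $Z(y)$ when $\varphi=\varphi_y$. For that choice of $\varphi$, dividing Eq. (7) by $\Pr[u\preceq X]=\mu^\top P_u\mathbf 1$ gives $\psi^*(u)$. ∎

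### B.4 Proof of Theorem 3.4

**(I)** We must split the output at a given position without choosing an accepting path. To do so, we associate each source string with a walk in the free group and count, with signs, how often the walk crosses that position. Write $|g|$ for the length of the reduced word of $g$, and set $R=R(n)$.

**Offsets are short.** Consider the graph on $Q\times Q$ in which a step either moves both coordinates along arcs scanning the same symbol or moves one along an arc scanning nothing. If $q$ and $s$ are linked, then $(q,s)$ is reachable from a pair of initial states, and hence reachable in fewer than $n^2$ steps. Some $u\in U_q\cap U_s$ therefore has $|\alpha_q(u)|,|\alpha_s(u)|<n^2$, so $|c(q,s)|<2n^2$. By Lemma 3.1(II),

$$
|\alpha_\tau(u)^{-1}\alpha_w(u)|\le4n^2
\quad\text{whenever }(u,v)\in(U_\tau\times V_\tau)\cap(U_w\times V_w). \tag{8}
$$

**The walk.** For $x=x_1\cdots x_m$ and $0\le i\le m$, let $\tau_i$ be the part containing $(x_{\le i},x_{>i})$, and put $g_i=\alpha_{\tau_i}(x_{\le i})$. Fix an accepting path for $x$. Apply Eq. (8) at its first state, at its last state, and at both ends of the arc scanning each $x_i$. This shows that each element of

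$$
1,\ g_0,\ g_1,\ \dots,\ g_m,\ f(x)
$$

is obtained from the previous one by right multiplication with a word of length at most $\Delta:=8n^2+1$.

For a nonempty target string $z$, let $\chi_z(g)$ indicate that the reduced word of $g$ begins with $z$. Multiplying by one letter or inverse letter can change $\chi_z$ only when the element before or after the step is $z$. Therefore, for any reduced word $e$,

$$
\chi_z(ge)\ne\chi_z(g)\ \Longrightarrow\ ge'=z\ \text{ for exactly one prefix }e'\text{ of }e. \tag{9}
$$

If $f(x)=zz'$, then $\chi_z(f(x))=1$, and telescoping gives

$$
1=\chi_z(g_0)+\sum_{i=1}^m\bigl(\chi_z(g_i)-\chi_z(g_{i-1})\bigr)
+\bigl(\chi_z(f(x))-\chi_z(g_m)\bigr).
$$

Multiply by $p(x)$ and sum over the $x$ with $f(x)=zz'$. This splits the Hankel matrix $(p_{\mathcal Y}(zz'))_{z,z'}$, without its row $z=\varepsilon$, into three matrices. All sums here and below converge absolutely because $P$ has spectral radius below one.

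**The first and last matrices.** The element $g_0=\alpha_{\tau_0}(\varepsilon)$ takes at most $R$ values, each of length at most $\Delta$. The first matrix thus has at most $R\Delta$ nonzero rows.

For the last, write $f(x)=g_me$ with $e=\beta_{\tau_m}(\varepsilon)$. By Eq. (9), a nonzero term requires $z=g_me'$, and hence $z'=(e')^{-1}e$, for a prefix $e'$ of $e$. This matrix has at most $R(\Delta+1)$ nonzero columns.

**The middle matrix.** Index its terms by the factorizations $x=uav$ with $a=x_i$, and group them by $(\tau,a,\tau')=(\tau_{i-1},x_i,\tau_i)$. The pairs $(u,v)$ in one group form the rectangle

$$
U'\times V'=\{u\in U_\tau:ua\in U_{\tau'}\}\times\{v\in V_{\tau'}:av\in V_\tau\}.
$$

Suppose it is nonempty. The two factorizations of $f(uav)$ give

$$
\alpha_\tau(u)^{-1}\alpha_{\tau'}(ua)=\beta_\tau(av)\beta_{\tau'}(v)^{-1}.
$$

Both sides are therefore a constant $e$ on $U'\times V'$, and $|e|\le\Delta$.

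By Eq. (9), each nonzero term has $\alpha_\tau(u)e'=z$ for exactly one prefix $e'$ of $e$. Given this equality, $f(uav)=zz'$ is equivalent to $\beta_\tau(av)=e'z'$. Also, $p(uav)=\sum_{j=1}^K(\mu^\top P_{ua})_j(P_v\nu)_j$. The group's contribution is thus $\sum_{e'\preceq e}\sum_{j=1}^K\Phi_{e',j}(z)\Psi_{e',j}(z')$, where

$$
\begin{aligned}
\Phi_{e',j}(z)&=\sum_{u\in U'}(\mu^\top P_{ua})_j\,\mathbb 1\{\alpha_\tau(u)e'=z\}\,
\bigl(\chi_z(\alpha_\tau(u)e)-\chi_z(\alpha_\tau(u))\bigr),\\
\Psi_{e',j}(z')&=\sum_{v\in V'}(P_v\nu)_j\,\mathbb 1\{\beta_\tau(av)=e'z'\}.
\end{aligned}
$$

Its rank is at most $K(\Delta+1)$, and there are at most $|\mathcal X|R^2$ groups. Restoring the row $z=\varepsilon$ gives

$$
\operatorname{rank}(p_{\mathcal Y})\le D:=1+2R(\Delta+1)+K|\mathcal X|R^2(\Delta+1).
$$

Since $Z(zz')=\sum_{z''}p_{\mathcal Y}(zz'z'')$, every linear relation among rows of the Hankel matrix of $p_{\mathcal Y}$ also holds for $Z$. Hence $\operatorname{rank}(Z)\le\operatorname{rank}(p_{\mathcal Y})$. Both functions are rational-valued by Theorem 3.3, so their ranks over $\mathbb Q$ and $\mathbb R$ agree.

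**(II)** Run (F3) on $Z$, answering value queries by Theorem 3.3. A proposal $H$ has at most $D$ states. If it is wrong, then (F1) and (F2) imply that it is wrong on a string of some length $m<2D$. For that $m$, the polynomial

$$
E_m(\xi)=\sum_{y\in\mathcal Y^m}\bigl(Z(y)-H(y)\bigr)\prod_{t=1}^m\xi_{t,y_t}
$$

is nonzero.

We can evaluate $E_m$ at any rational point. The part involving $H$ is a product of $m$ matrices between two vectors. The part involving $Z$ is $\mathbb E[\varphi(f(X))]$, where $\varphi(y)=\prod_{t\le m}\xi_{t,y_t}$ if $|y|\ge m$ and $\varphi(y)=0$ otherwise. This function is bounded and has an $(m+1)$-state automaton, so Theorem 3.3 applies.

Let $\Gamma$ be the least power of two that is at least $2D(D+1)/\delta$. For every $m<2D$, evaluate $E_m$ at independent uniform entries from $\{1,\dots,\Gamma\}$. Accept $H$ if all values are zero. A nonzero polynomial of degree $m$ vanishes at such a point with probability at most $m/\Gamma$ (Schwartz, 1980). A wrong proposal is therefore accepted with probability at most $\delta/(D+1)$.

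Suppose instead that some value is nonzero. Since $E_m$ is linear in the vector $\xi_1$, replacing $\xi_1$ by some standard basis vector keeps the value nonzero. Find one by trial, and repeat for $\xi_2,\dots,\xi_m$. The chosen basis vectors spell a counterexample.

There are at most $D+1$ proposals, so the failure probability is at most $\delta$. The time is polynomial in $L$, $D$, and $\log(1/\delta)$. ∎

## C Proofs for the Lower Bounds

### C.1 Proof of Lemma 4.1

Naor et al. (1995) construct, for any set $\Omega$ and $t\le|\Omega|$, a family of maps $\Omega\to\{0,1\}$ that realizes every assignment to any $t$ points. It has size $2^tt^{O(\log t)}\log|\Omega|$ and takes time $2^tt^{O(\log t)}\operatorname{poly}(|\Omega|)$ to list. Take $\Omega=\{1,\dots,k\}\times\{0,1\}^k$ and $t=2k$. This gives a family $\mathcal H$ of size $2^{O(k)}$.

**Valid strings.** Before reading $e^j$, the automaton guesses $h_j\in\mathcal H$. After reading block $x^j_i$, it checks that

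$$
h_j(i,x^j_i)=0\ \text{ if }e^j_i=1,
\qquad
h_{j-1}(i,x^j_i)=1\ \text{ if }j>1\text{ and }e^{j-1}_i=1.
$$

It also checks the total length and conditions (a) and (b). Its state holds the position, $h_{j-1}$, $h_j$, $e^{j-1}$, $e^j$, the current partial block, and one bit recording whether $C_j$ has been satisfied. This takes $\ell\,2^{O(k)}$ states.

If the checks pass and $e^j_i=1$, then $h_j$ takes different values on $(i,x^j_i)$ and $(i,x^{j+1}_i)$, so (c) holds. Conversely, suppose (c) holds and fix $j<\ell$. The points $(i,x^j_i)$ and $(i,x^{j+1}_i)$ with $e^j_i=1$ are distinct, and there are at most $2k$ of them. Some $h_j\in\mathcal H$ therefore has the required values.

**Invalid strings.** A position counter and a constant number of bits detect a wrong length or a violation of (a) or (b). To detect a violation of (c), the automaton guesses $(j,i)$, checks $e^j_i=1$, stores $x^j_i$, and checks that it equals $x^{j+1}_i$. The union of these automata has $\operatorname{poly}(\ell)\,2^{O(k)}$ states.

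Both constructions take time polynomial in $\ell$ and $2^k$. ∎

### C.2 Proof of Proposition 4.2

Take $\ell=2$ and let both clauses be tautologies. Let $f$ copy its input and append $+$ exactly when the input is valid. The union of the two automata of Lemma 4.1, with copying arcs and a final arc emitting $+$ on the valid side, encodes $f$ with $2^{O(k)}$ states.

For $x,x'\in\{0,1\}^{k^2}$,

$$
Z(1^k\,x\,0^k\,x'\,{+})=3^{-2(k+k^2)-1}\prod_{i=1}^k\mathbb 1\{x_i\ne x'_i\}.
$$

The Hankel submatrix with rows $1^kx$ and columns $0^kx'{+}$ is thus a nonzero multiple of $(\mathbf 1\mathbf 1^\top-I)^{\otimes k}$, where each factor has order $2^k$. A factor has eigenvalues $2^k-1$ and $-1$, so it is invertible. The submatrix has rank $2^{k^2}$. ∎

### C.3 Proofs of Theorem 4.3 and Corollary 4.4

**Theorem 4.3.** Take a 3-CNF formula with $m$ variables and distinct clauses $C_1,\dots,C_\ell$, so that $\ell=O(m^3)$. Set $k=\lceil\sqrt m\rceil$ and add unused variables until there are $k^2$.

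Let $f$ map invalid strings to $\varepsilon$. Let it map a valid string to $+$ or $-$ according to whether an even or odd number of its flags equal $1$. Add a parity bit to the automaton for valid strings, emit the sign on a final arc, and take the union with the automaton for invalid strings. The resulting transducer encodes $f$, has $n\le2^{O(\sqrt m)}$ states, and is constructed in time $2^{O(\sqrt m)}$.

Fix assignments $x^1,\dots,x^\ell$ that satisfy (b). Each flag with $j<\ell$ may be $0$, contributing sign $+1$. It may be $1$, contributing sign $-1$, exactly when its two blocks differ. The sum of the signs over all valid choices of flags is therefore

$$
\prod_{j<\ell}\prod_{i=1}^k\bigl(1-\mathbb 1\{x^j_i\ne x^{j+1}_i\}\bigr)
=\mathbb 1\{x^1=\cdots=x^\ell\}.
$$

All valid strings have the same source probability, so

$$
Z(+)-Z(-)=3^{-\ell(k+k^2)-1}\,
\#\{x\in\{0,1\}^{k^2}:x\text{ satisfies }C_1,\dots,C_\ell\}. \tag{10}
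$$

Hence $Z(+)>Z(-)$ exactly when the formula is satisfiable. An $n^{o(\log n)}$-time algorithm would decide this in time $2^{o(m)}$, contradicting ETH. ∎

**Corollary 4.4.** The union of the two given automata yields a transducer with $O(n)$ states that emits $+$ on the language and $\varepsilon$ on its complement. Theorem 3.2 constructs an automaton $\iota^\top B_x\eta$ for the indicator of the language in time $n^{O(\log n)}$. The number of words of length $m$ is $\iota^\top(B_0+B_1)^m\eta$.

For the lower bound, use the languages $f^{-1}(+)$ and $f^{-1}(-)$ from the preceding proof. The complement of each is the union of the other with the invalid strings, so all four languages have automata with $\operatorname{poly}(\ell)\,2^{O(k)}$ states. By Eq. (10), counting their words of length $\ell(k+k^2)$ decides satisfiability. ∎
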